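# Knot Spacing and the Breakdown of Spline M-Estimates in a Partly Linear Model

Claude

*Autonomous unpublished manuscript*

Suppose that the model $Y=X^T\beta_0+g_0(T)+error$, with $T\in[0,1]^q$, is fitted by a quantile or Huber loss and $K$ tensor-product B-splines. A few outlying responses can ruin the estimate of $g_0$. We ask whether they can also ruin the estimate of $\beta_0$, which draws on the whole sample. We assume a bounded nondegenerate design, nonrandom quasi-uniform knots, and $K\to\infty$ with $K\log n=o(n)$. We show that the breakdown point of the parameter estimate agrees, up to constant factors and a vanishing term, with a number computed from the spline space and the quantile level. On equally spaced knots it tends to zero for every quantile if the degree is at least two. For equally spaced linear splines in one variable it tends to zero at the median and at no other quantile. Placing the knots in tight groups keeps it away from zero in every degree and dimension. For median and Huber regression on smoothly spaced knots, under further regularity of the design and the errors, it has exact order $1/K$ when $K^3=O(n)$. If in addition the degree is at least two, a small fraction $\varepsilon$ of outliers, above a multiple of $1/K$, can move the estimate by one unit just when the logarithm of their size reaches the order $\varepsilon^{-1/q}$.

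AMS subject classifications: primary 62G35; secondary 62G08, 41A15.

Key words and phrases: breakdown point, B-spline, exponential spline, maximum bias, M-estimator, partly linear model, regression quantile.

## 1. INTRODUCTION

A partly linear model is often fitted for the sake of its linear coefficients, in the hope that mishaps in the nonparametric term will leave them alone. Let $(T_i,X_i,Y_i)$ be independent and identically distributed with

$$Y_i=X_i^T\beta_0+g_0(T_i)+e_i,\qquad 1\le i\le n,\tag{1.1}$$

where $X_i\in R^p$, $T_i\in[0,1]^q$, $g_0$ is continuous, and $e_i$ is independent of $(X_i,T_i)$. He and Shi (1996) approximated $g_0$ by $K$ tensor-product B-splines and minimized a convex loss. They proved that the estimate $\hat\beta$ is asymptotically normal under smoothness conditions, and they pointed to a bounded score function as a protection against outlying responses. Robust spline estimates were studied further by He, Zhu and Fung (2002) and by Boente and Martínez (2021).

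This protection is limited for the function estimate. A B-spline covers about $n/K$ observations, and these suffice to carry the fit to infinity. But the accident is local, whereas every part of the cube holds information on $\beta_0$. It is natural to expect that $\hat\beta$ survives a fixed proportion of outliers. In the present paper we ask whether it does.

The breakdown point of Donoho and Huber (1983) is well understood for the full coefficient vector of a regression with uncontaminated design. He, Jurečková, Koenker and Portnoy (1990) and Ellis and Morgenthaler (1992) related it to the design for $L_1$ regression, and Mizera and Müller (1999) treated general M-estimates. Müller (1995) considered linear functions of the coefficients in designed experiments, and Giloni and Simonoff (2005) studied local polynomial $L_1$ fits. In our model the full vector has a breakdown point of order $1/K$, and this is only a lower bound for that of $\hat\beta$. We know of no earlier result that decides between the order $1/K$ and the order one.

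The answer turns on the spacing of the knots. On equally spaced knots, a spline can oscillate with geometrically decreasing amplitude in such a way that its sign is almost orthogonal to the B-splines. The good observations then offer almost no resistance to it, and a small proportion of outliers can sustain it over the whole cube. Wherever this spline dominates the residuals, their signs carry no information on $\beta$. On other knots no such spline exists, and $\hat\beta$ resists a fixed proportion of outliers.

Several ideas from approximation theory enter the argument. Sign functions orthogonal to a linear space go back to Hobby and Rice (1965), and Micchelli (1977) used them for best $L_1$ approximation. The oscillating splines are the exponential splines of Schoenberg (1973). Saff and Tashev (1999) and Houston, Roggendorf and van der Zee (2019) studied the Gibbs phenomenon of piecewise linear $L_1$ approximation, and the latter authors showed that it depends on the mesh. Our use of exponential weights follows the manner of Agmon (1982). For least squares splines, exponential decay of influence is classical; see Demko (1977).

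Section 2 defines the estimates and the contamination. Section 3 characterizes the breakdown point and evaluates it for several arrangements of knots. Section 4 gives the number and the size of the outliers that are needed. The proofs are in the Appendix.

## 2. M-TYPE SPLINES UNDER CONTAMINATION

We use splines of a fixed order $k\ge2$, that is, of degree $k-1$. Each axis carries the same nonrandom knots $0=\tau_0<\tau_1<\dots<\tau_M=1$, the two end knots being repeated $k$ times. Let $h_l=\tau_l-\tau_{l-1}$. The normalized tensor-product B-splines are $B_1,\dots,B_K$, where $K=(M+k-1)^q$, and their span is $\mathcal S$.

CONDITION 1. $M\to\infty$, $K\log n/n\to0$, and $b_1/M\le h_l\le b_2/M$ for positive constants $b_1$ and $b_2$.

Fix $0<\alpha<1$ and $\kappa\ge0$. If $\kappa>0$, let $\rho$ be the convex function with $\rho(0)=0$ and derivative

$$\Psi(u)=median\{\alpha-1,\ u/\kappa,\ \alpha\}.$$

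If $\kappa=0$, let $\rho(u)=u\{\alpha-I(u<0)\}$, the loss for the $\alpha$th quantile. The choice $\alpha=1/2$ gives median regression when $\kappa=0$ and Huber's estimate when $\kappa>0$. The estimate $(\hat\beta,\hat g)$ is any solution of

$$\min_{\beta\in R^p,\ g\in\mathcal S}\ \sum_{i=1}^n\rho(Y_i-X_i^T\beta-g(T_i)).\tag{2.1}$$

Only the responses will be contaminated. Let $\mathcal B(s,\Lambda)$ be the supremum of $|\hat\beta-\beta_0|$ over all solutions of (2.1) after at most $s$ of the errors $e_i$ are replaced by real numbers of absolute value at most $\Lambda$. The replacement may depend on the sample, and $\Lambda=\infty$ is allowed. The breakdown point of $\hat\beta$ is

$$\varepsilon_n^*=n^{-1}\min\{s:\mathcal B(s,\infty)=\infty\}.$$

Two nonrandom quantities will describe the knots. For $G\in\mathcal S$, put $f_G(t)=\alpha-I(G(t)<0)$, and define

$$D_n=\inf_{G\in\mathcal S}\ \sum_{j=1}^K\left|\int f_G(t)B_j(t)\,dt\right|,\qquad V_n=\sum_{l=1}^{M-1}|h_{l+1}-h_l|.\tag{2.2}$$

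Thus $D_n$ is small if some spline is negative on nearly the fraction $\alpha$ of the mass of most B-splines. The variation $V_n$ is zero for equally spaced knots. It is $O(1/M)$ if $\tau_l=F(l/M)$ and $F'$ has bounded variation.

Below, $c$ and $C$ are positive constants that do not depend on $n$. "With high probability" means with probability tending to one.

## 3. BREAKDOWN OF THE PARAMETER ESTIMATE

We begin with the assumptions on the design. Write $\zeta(t)=E(X\mid T=t)$.

CONDITION 2. The density $w$ of $T$ lies between two positive constants on $[0,1]^q$.

CONDITION 3. $X$ is bounded, and the smallest eigenvalue of $Var(X\mid T)$ is bounded away from zero.

These conditions leave no room for leverage points. Our first result needs no assumption on the error distribution.

THEOREM 3.1. *Under Conditions* 1–3,

$$cD_n-o_p(1)\le\varepsilon_n^*\le CD_n+o_p(1).\tag{3.1}$$

*Moreover, for every $\eta>0$ there is a constant $H$ such that, with high probability, $\mathcal B(s,\infty)\le H$ for all $s\le n(cD_n-\eta)$.*

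Whether the breakdown point vanishes is therefore a question about $D_n$, which does not involve the distribution of the data.

THEOREM 3.2. *Assume Condition* 1.

(a) *Suppose that $V_n\to0$, and that $k\ge3$ or $\alpha=1/2$. Then $D_n\to0$.*

(b) *Let $q=1$ and $k=2$. Then*

$$D_n\ge c\,\big|V_n-2|2\alpha-1|\big|-C/M.$$

*If $\alpha=1/2$, we also have $D_n\le C(V_n+1/M)$.*

(c) *There is $\delta_0>0$, depending only on $q$, $k$ and $\alpha$, with the following property. If $0<\delta\le\delta_0$ is fixed and the interior knots are*

$$(l+i\delta/k)/J,\qquad 1\le l<J,\quad 0\le i<k,\tag{3.2}$$

*where $J=J_n$ is an integer, then $D_n\ge c$.*

By (a), the breakdown point tends to zero for quadratic and cubic splines on equally spaced knots. Part (b) shows that equally spaced linear splines sit at a critical point. In one variable, the median is then the only quantile whose breakdown point vanishes. For the median itself, the breakdown point is of the order of $V_n$, up to a vanishing term. For example, it is bounded away from zero if the spacings alternate in the ratio $1:2$.

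Part (c) gives a remedy in every order and dimension. The knots (3.2) are simple and quasi-uniform, so the smoothness of the fit and the order of approximation are unchanged. The function estimate still breaks down with $O(n/K)$ outliers. Indeed, if the responses on the support of one $B_j$ are replaced by $HB_j(T_i)$ with $H\to\infty$, a bounded fit has unbounded loss while the fit $HB_j$ does not. With the knots (3.2), this failure does not reach $\hat\beta$.

*Remark.* The proof of the lower bound in (3.1) allows multiple knots, and uses only that $K/n$ and the largest spacing tend to zero. The proof of (c) is valid for $\delta=0$. Discontinuous piecewise polynomials, which Chen (1988) used with least squares, therefore also give a breakdown point bounded away from zero.

## 4. NUMBER AND SIZE OF THE OUTLIERS

The breakdown point does not tell how large the outliers must be. To study their size we require that the loss identifies the model.

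CONDITION 4. $E\{\rho(e_1-v)-\rho(e_1)\}>0$ for all $v\ne0$.

THEOREM 4.1. *Assume Conditions* 1–4, *and fix $x>0$. There are constants $c$ and $C$, depending on $x$, such that with high probability $\mathcal B(s,\infty)\le x$ for all $s\le cn/K$, and*

$$\mathcal B(s,\Lambda)\le x+C\Lambda\exp\{-c(n/s)^{1/q}\}\qquad\text{for all }1\le s\le cn,\ \Lambda\ge1.\tag{4.1}$$

The exponential factor cannot be improved for median and Huber regression with smoothly spaced knots and $k\ge3$.

CONDITION 5. $\alpha=1/2$, $V_n=O(1/M)$, and $E\log^q(1+|e_1|)<\infty$. Furthermore, $w$ and each coordinate of $w\zeta$ is almost everywhere of the form $\Gamma([0,t_1]\times\dots\times[0,t_q])$ for a finite signed measure $\Gamma$.

The last requirement holds if $w$ and $\zeta$ have continuous derivatives up to order $q$. The moment condition admits Cauchy and slash errors.

THEOREM 4.2. *Assume Conditions* 1–3 *and* 5. *With high probability, the following holds for every $b\in R^p$ and every integer $s$ with $C(n/K+\sqrt{nK})\le s\le n$. One can replace at most $s$ errors so that* (2.1) *has a unique solution and $\hat\beta=\beta_0+b$. If $k\ge3$, the new errors may be taken no larger in absolute value than*

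$$(1+|b|)\exp\{C(n/s)^{1/q}\}.\tag{4.2}$$

*If $k=2$, the same is true with the exponent multiplied by $\log(2n/s)$.*

Theorem 4.1 with $x=1/2$ and Theorem 4.2 give the following result.

COROLLARY 4.1. *Under Conditions* 1–5, *with high probability,*

$$c/K\le\varepsilon_n^*\le C(1/K+\sqrt{K/n}).$$

*If $k\ge3$, the critical size $\Lambda_n(s)=\inf\{\Lambda:\mathcal B(s,\Lambda)\ge1\}$ satisfies*

$$c(n/s)^{1/q}\le\log\Lambda_n(s)\le C(n/s)^{1/q}\qquad\text{for }C(n/K+\sqrt{nK})\le s\le cn.$$

In particular, $\varepsilon_n^*$ has exact order $1/K$ when $K^3=O(n)$. For a function of smoothness $r$, He and Shi (1996) take $M$ of order $n^{1/(2r+q)}$, and then $K^3=O(n)$ means $r\ge q$. This includes all the values of $r$ for which they prove asymptotic normality. In that range, under our conditions, the parameter estimate has a breakdown point of the same order $n^{-q/(2r+q)}$ as the function estimate. The two differ in the size of the outliers that it takes to disturb them, and the advantage of $\hat\beta$ shrinks as $q$ grows.

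Some questions remain. We have not found the exact order of $\varepsilon_n^*$ when $K^3/n\to\infty$, nor decided whether the logarithm for $k=2$ is needed. Theorem 3.2 does not evaluate $D_n$ for equally spaced knots when $k=2$, $q\ge2$ and $\alpha\ne1/2$. The constants have not been optimized, and knots selected from the contaminated data are not covered.

## APPENDIX: PROOFS OF THE THEOREMS

A *cell* is a product of knot intervals. Put $m=n/M^q$, and write $i\in Q$ if $T_i$ lies in the cell $Q$. The distance between two cells is the maximum-norm distance between their index vectors. For each $j$, fix a cell $Q_j$ in the support of $B_j$. Then $dist(Q,Q_j)<k$ whenever $B_j$ is nonzero on $Q$, and each cell equals $Q_j$ for at most $k^q$ values of $j$.

Let $z_i^T=(X_i^T,B_1(T_i),\dots,B_K(T_i))$. Since the $B_j$ are nonnegative and sum to one, $\|z_i\|_1\le C$. For $\theta=(b,a)\in R^p\times R^K$, let

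$$\|\theta\|_Q=|b|+\max\{|a_j|:B_j\text{ is nonzero on }Q\}.$$

A vector $\theta$ solves (2.1) if and only if there are subgradients $\psi_i\in\partial\rho(Y_i-z_i^T\theta)$ with

$$\sum_i\psi_iz_i=0.\tag{5.1}$$

We use two facts about B-splines. First, if the sides of a cell $Q$ in the support of $B_j$ are at least a fixed fraction of the sides of that support, then

$$|a_j|\le C\,vol(Q)^{-1}\int_Q\Big|\sum_la_lB_l\Big|.\tag{5.2}$$

This follows from the formula of de Boor and Fix (1973) for the coefficients and the equivalence of norms on polynomials. Second, if $F$ is bounded and measurable and $F_j=\int FB_j/\int B_j$, then

$$\sum_j\int B_j|F-F_j|\to0.\tag{5.3}$$

This is clear for continuous $F$. It extends to general $F$ because the left side is a seminorm bounded by $2\int|F|$.

Choose nonrandom $g_n\in\mathcal S$ with $\sup|g_n-g_0|\to0$, and put $u_i=e_i+g_0(T_i)-g_n(T_i)$.

LEMMA 5.1. *Under Conditions* 1–3, *with high probability every cell contains between $cm$ and $Cm$ design points, and for all $Q$ and $\theta$,*

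$$\sum_{i\in Q}|z_i^T\theta|\ge cm\|\theta\|_Q.\tag{5.4}$$

*If Condition* 4 *also holds, then for every $x>0$ there is $c_x>0$ such that, with high probability, for all $Q$ and $\theta$,*

$$\sum_{i\in Q}\{\rho(u_i-z_i^T\theta)-\rho(u_i)\}\ge c_xm(\|\theta\|_Q-x).\tag{5.5}$$

*Proof.* The counts follow from Chernoff's bound, since $m/\log n\to\infty$. Condition on $T_1\in Q$ and let $v=z_1^T\theta$. Then $|v|\le C\|\theta\|_Q$, and $Ev^2\ge c|b|^2$ by Condition 3. The spline part of $v$ therefore has second moment at most $CEv^2$, and (5.2) gives $Ev^2\ge c\|\theta\|_Q^2$. It follows that $P(|v|\ge c\|\theta\|_Q)\ge c$. Thus $E|v|\ge c\|\theta\|_Q$. Under Condition 4, the mean of $\rho(e_1-v)-\rho(e_1)$ is nonnegative, and it is bounded away from zero when $\|\theta\|_Q=x/2$.

Both functions of $v$ are Lipschitz and vanish at zero, and only $p+k^q$ coordinates of $\theta$ are involved. By symmetrization and contraction, their averages over $i\in Q$ differ from their means by $O(m^{-1/2})$ in expectation, uniformly on bounded sets of $\|\theta\|_Q$. By the bounded differences inequality, this uniform deviation exceeds a fixed $\eta>0$ with probability at most $\exp(-c\eta^2m)$. A union bound over cells and homogeneity give (5.4).

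Replacing $e_i$ by $u_i$ changes each summand by $o(1)$. Hence the left side of (5.5) is at least $-o_p(m)$ when $\|\theta\|_Q\le x/2$, and at least $c_xmx/2$ when $\|\theta\|_Q=x/2$, for a suitable $c_x$. By convexity it is at least $c_xm\|\theta\|_Q$ beyond that sphere. This proves (5.5). ∎

The next lemma says that any fit with a small score can be imposed by a few outliers.

LEMMA 5.2. *Suppose that the counts in Lemma* 5.1 *and* (5.4) *hold. Let $\theta$ be arbitrary and let $\xi_i\in\partial\rho(Y_i-z_i^T\theta)$. Then $\theta$ becomes the unique solution of* (2.1) *after at most*

$$C\Big(K+\Big\|\sum_i\xi_iz_i\Big\|_1\Big)$$

*responses $Y_i$ are replaced by suitable numbers within $\kappa$ of $z_i^T\theta$.*

*Proof.* By (5.4), every $\theta'=(b,a)$ satisfies $|a_j|\le(C/m)\sum_{i\in Q_j}|z_i^T\theta'|$ and $|b|\le(C/n)\sum_i|z_i^T\theta'|$. The Hahn–Banach theorem gives, for each coordinate of $\theta'$, a vector $y\in R^n$ such that $\sum_iy_iz_i$ is the corresponding unit vector. For $a_j$, this vector is supported on $Q_j$ and has entries bounded by $C/m$. For a coordinate of $b$, its entries are bounded by $C/n$.

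Put $d_j=\sum_i\xi_iB_j(T_i)$ and $d=1+\|\sum_i\xi_iz_i\|_1$. With constants $A$, $\gamma$ and $A'$ to be chosen, define

$$\mu'(Q)=\frac Am\sum_j|d_j|e^{-\gamma\,dist(Q,Q_j)},\qquad \mu(Q)=\min\Big\{1,\ \frac{A'd}n+\mu'(Q)\Big\}.$$

For $i\in Q$, write $\mu_i=\mu(Q)$ and $\mu_i'=\mu'(Q)$. Then $\sum_i\mu_i'\le C_1d$, where $C_1$ depends on $A$ and $\gamma$ but not on $A'$.

On the support of $B_j$ we have $|\mu-\mu(Q_j)|\le(e^{\gamma k}-1)\mu(Q_j)$. Also, $|d_j|\le m\mu(Q_j)/A$ unless $\mu(Q_j)=1$. Therefore

$$\Big|\sum_i(1-\mu_i)\xi_iB_j(T_i)\Big|\le m\mu(Q_j)\{A^{-1}+C(e^{\gamma k}-1)\}.$$

The vector $\sum_i(1-\mu_i)\xi_iX_i$ is zero if $A'd\ge n$. Otherwise $|\mu_i-A'd/n|\le\mu_i'$, so its norm is at most $(1+CC_1)d\le(1+CC_1)n\min_i\mu_i/A'$.

Combining the vectors $y$, we obtain numbers $\Delta_i$ such that $\sum_i\{(1-\mu_i)\xi_i+\Delta_i\}z_i=0$ and

$$|\Delta_i|\le C\mu_i\{A^{-1}+e^{\gamma k}-1+(1+CC_1)/A'\}.$$

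Choose $A$ large, $\gamma$ small, and then $A'$ large, so that $\chi_i=\Delta_i/\mu_i$ lies in $(\alpha-1,\alpha)$.

By (5.4), there is a set $I_0$ of $K+p$ indices whose vectors $z_i$ form a basis. Consider the polytope of all $\pi\in[0,1]^n$ with

$$\pi_i=\mu_i\ \ (i\in I_0),\qquad\sum_i\pi_i=\sum_i\mu_i,\qquad\sum_i\{\xi_i+\pi_i(\chi_i-\xi_i)\}z_i=0.$$

It contains $(\mu_i)$. At an extreme point, at most $K+p+1$ coordinates outside $I_0$ lie strictly between zero and one. Hence at most $(A'+C_1)d+2(K+p)+1$ coordinates are positive.

At this extreme point put $\psi_i=\xi_i+\pi_i(\chi_i-\xi_i)$. Whenever $\pi_i>0$ we have $\psi_i\in(\alpha-1,\alpha)$, and we replace $Y_i$ by $z_i^T\theta+\kappa\psi_i$. Then (5.1) holds, so $\theta$ is a solution. Any other solution gives equality in each subgradient inequality, and so admits the same subgradients $\psi_i$. For $i\in I_0$ this forces its residual to be $\kappa\psi_i$. It therefore equals $\theta$. ∎

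*Proof of Theorem* 3.1. *Upper bound.* Choose a nonrandom $G$ that attains the infimum in (2.2) to within $1/n$. Applying (5.3) to $w$ and $w\zeta$ gives $\|Ef_G(T_1)z_1\|_1\le CD_n+o(1)$. By the Cauchy–Schwarz inequality and $\sum_jB_j^2\le1$,

$$E\Big\|\sum_i\{f_G(T_i)z_i-Ef_G(T_i)z_i\}\Big\|_1\le C\sqrt{nK}.\tag{5.6}$$

Given the sample and any $b$, consider the fit $(\beta_0+b,\,-H(G+\iota))$. If $\iota>0$ is small and $H$ is then large, its scores are $\xi_i=f_G(T_i)$. By Lemma 5.2, it can be imposed with $n\{CD_n+o_p(1)\}$ replacements. This number does not depend on $b$.

*Lower bound.* Put $\zeta_n=\sum_j\zeta_jB_j$, with $\zeta_j$ as in (5.3). Then $\zeta_n$ is bounded and $E|\zeta_n(T)-\zeta(T)|\to0$. The vector $X-\zeta(T)$ is bounded and conditionally centered, with conditional variance bounded below. Hence there is $\vartheta>0$ such that, for every unit vector $\nu$,

$$P\{\nu^T(X-\zeta(T))>3\vartheta\mid T\}\ge c.\tag{5.7}$$

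For $G\in\mathcal S$ and a unit vector $\nu$, write

$$G_i=G(T_i),\qquad\xi_i=f_G(T_i),\qquad W_i=\nu^T(X_i-\zeta_n(T_i)),$$

and let $\sigma_i=1$ if $G_i\ge0$ and $\sigma_i=-1$ otherwise. Define

$$I_1=\{i:|G_i|\le\vartheta\},\qquad I_2=\{i\in I_1:\sigma_iW_i>2\vartheta\}.$$

Consider the indicators of $I_1$ and $I_2$, the functions $\xi_iW_i$, and the functions $\xi_i\sum_jc_jB_j(T_i)$ with $|c_j|\le1$. These form bounded classes, built by a fixed number of operations from VC classes of index $O(K)$. Their sample means are thus within $O_p(\sqrt{K/n})$ of their expectations, uniformly (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). With (5.3) and (5.7), this gives, uniformly in $G$ and $\nu$,

$$\sum_i\xi_iW_i=o_p(n),\qquad|I_1|\le C|I_2|+o_p(n),\qquad nD_n\le C\sum_j\Big|\sum_i\xi_iB_j(T_i)\Big|+o_p(n).\tag{5.8}$$

Now suppose that $s$ replacements produce a solution $(\beta_0+b,\hat g)$ with $|b|>H$, and let $\psi_i$ satisfy (5.1). Take $\nu=b/|b|$ and $G=-(\hat g+b^T\zeta_n)/|b|$. Fix $R$, and let $H$ be so large that $\eta_1=(R+\kappa)/H\le\vartheta/2$. Call $i$ *ordinary* if $e_i$ was not replaced and $|e_i+g_0(T_i)|\le R$. Its residual is then

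$$e_i+g_0(T_i)+|b|(G_i-W_i).$$

So $\psi_i=\xi_i$ if $\sigma_i(G_i-W_i)>\eta_1$, and $|\psi_i-\xi_i|=1$ if $\sigma_i(G_i-W_i)<-\eta_1$. In all cases $\xi_i-\psi_i=\sigma_i|\xi_i-\psi_i|$.

It follows that, for ordinary $i$, the product $(\xi_i-\psi_i)W_i$ is at least $2\vartheta$ on $I_2$, at least $|\xi_i-\psi_i|\vartheta/2$ outside $I_1$, and at least $-\eta_1$ elsewhere. For the other indices it is at least $-C$. These products sum to $o_p(n)$ by (5.8), since $\sum_i\psi_iW_i=0$ by (5.1). Hence

$$|I_2|+\sum_{i\notin I_1}|\xi_i-\psi_i|\le Cn\varepsilon',\qquad\varepsilon'=s/n+P(|e_1+g_0(T_1)|>R)+\eta_1+o_p(1).$$

The second relation in (5.8) now gives $\sum_i|\xi_i-\psi_i|\le Cn\varepsilon'$. The third relation and (5.1) give $D_n\le C\varepsilon'$. The $o_p(1)$ term does not depend on the contamination. Choosing $R$ and then $H$ large, we conclude that with high probability $|b|>H$ forces $s>n(cD_n-\eta)$. This proves the last assertion of the theorem and the lower bound. ∎

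We next construct the oscillating splines. Let $N$ be the B-spline with knots $0,1,\dots,k$, and let

$$E_\alpha=\{x\in R:dist(x,\ (k+1)/2+2Z)<\alpha\}.$$

Then, for every integer $j$,

$$\int\{\alpha-I(x\in E_\alpha)\}N(x-j)\,dx=0.\tag{5.9}$$

Indeed, the integral has period two in $j$. Its values at $j=0$ and $j=1$ add up to zero because the translates of $N$ sum to one. They are equal by reflection about $(k+1)/2$.

For $k\ge3$, the symmetric Laurent polynomial $\sum_jN(k/2-j)z^j$ is nonconstant and has only negative zeros (Schoenberg, 1973). Let $\lambda$ be a zero in $[-1,0)$. For quadratic splines $\lambda=2\sqrt2-3$, and for cubic splines $\lambda=\sqrt3-2$. Let $N_j$, $1-k\le j<M$, be the univariate B-spline with support $[\tau_j,\tau_{j+k}]$, where $\tau_l=0$ for $l<0$ and $\tau_l=1$ for $l>M$.

LEMMA 5.3. *Assume Condition* 1, *and let $2\le L\le M$ be an integer. If $k=2$, put $\lambda=-1/L$. The spline*

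$$\varphi_L=\sum_j\lambda^{dist(j,\,2LZ)}N_j$$

*satisfies $|\varphi_L|\le1$. For $0<y\le1$, the set where $|\varphi_L|\le y|\lambda|^L$ has measure at most $Cy^{1/(k-1)}$. Moreover,*

$$\sup_{0\le t_0\le1}\ \sum_j\Big|\int_{t_0}^1sgn(\varphi_L)N_j\Big|\le C(L^{-1}+V_n).\tag{5.10}$$

*Proof.* The coefficients have modulus between $|\lambda|^L$ and one. By (5.2), $|\varphi_L|$ reaches $c|\lambda|^L$ on each knot interval. A polynomial of degree less than $k$ is smaller than $y$ times its maximum modulus on at most a fraction $Cy^{1/(k-1)}$ of an interval, by Remez's inequality. This proves the first two claims.

In (5.10), set aside the indices within $3k$ of $LZ\cup\{0,M\}$ and those whose support contains $t_0$. There are at most $CM/L$ of them, and each contributes at most $C/M$. For any other $j$, the integral is either zero or extends over the whole support of $N_j$. The coefficients of $\varphi_L$ that act on this support form a geometric progression with ratio $\lambda$ or $1/\lambda$. Put

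$$\upsilon_j=M\sum_{|l-j|\le2k}|h_{l+1}-h_l|,$$

so that $\sum_j\upsilon_j\le CMV_n$. It suffices to bound the $j$th term by $C(\upsilon_j+L^{-1})/M$.

If $k=2$, direct integration shows that the term equals

$$|h_{j+1}(1/2-x^2)+h_{j+2}(1/2-(1-x)^2)|,$$

where $x$ is $1/(L+1)$ or $L/(L+1)$. This has the required bound.

If $k\ge3$, let $\Phi(x)=\sum_l\lambda^lN(x-l)$. Then $\Phi(x+1)=\lambda\Phi(x)$, and $\Phi$ vanishes on $k/2+Z$. It has no other zeros, and these zeros are simple. Otherwise Rolle's theorem would give $\Phi^{(k-2)}$ asymptotically two zeros per unit length, whereas it is linear with nonzero slope on each integer interval. Thus $\Phi$ changes sign exactly at the endpoints of $E_{1/2}$, and (5.9) gives $\int sgn(\Phi(x))N(x-l)\,dx=0$. The same holds with $1/\lambda$ in place of $\lambda$.

Map $[\tau_j,\tau_{j+1}]$ affinely onto $[0,1]$. The knots involved are then within $C\upsilon_j$ of consecutive integers. We may assume that $\upsilon_j$ is small, since the bound is trivial otherwise. B-splines with separated knots are Lipschitz functions of those knots in the supremum norm. Hence a nonzero multiple of $\varphi_L$ is within $C\upsilon_j$ of $\Phi$, or of its counterpart for $1/\lambda$, on $[0,k]$. As the zeros are simple, the signs differ on a set of measure at most $C\upsilon_j$. The term is therefore at most $C\upsilon_j/M$. ∎

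*Proof of Theorem* 3.2. (a) If $G$ depends on $t_1$ only, the sum in (2.2) reduces to the univariate one. We may therefore take $q=1$. For $\alpha=1/2$, Lemma 5.3 with $L=M$ gives $D_n\le C(V_n+1/M)$. This also proves the upper bound in (b).

Let $\alpha\ne1/2$ and $k\ge3$. If $k$ is odd, each integer interval contains one endpoint of $E_\alpha$ in its interior. If $k$ is even, the intervals contain alternately two and none. Take a block of $L$ consecutive integer intervals, the first and last of which contain endpoints. Add points in the last interval until there are $L+k-2$ points in all. The splines with integer knots on the block have dimension $L+k-1$, so some nonzero spline $\varphi$ vanishes at these points.

We claim that $\varphi$ vanishes identically on no interval. Suppose that it does so on $[l-1,l]$. On the next two intervals it has the form

$$a(x-l)^{k-1}+a'(x-l-1)_+^{k-1}.$$

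If the first of them contains an endpoint, then $a=0$. If not, the second contains two. Since $(x-l)/(x-l-1)$ is strictly monotone there, $a=a'=0$. The same argument works to the left. So $\varphi$ would vanish on the whole block, a contradiction.

The derivative $\varphi^{(k-1)}$ has at most $L-1$ sign changes. By Rolle's theorem, $\varphi$ has at most $L+k-2$ zeros inside the block, where those without a change of sign are counted twice. It thus changes sign exactly at the chosen points. Replacing $\varphi$ by $-\varphi$ if necessary, it is negative exactly on $E_\alpha$, outside the last interval.

Let $G$ be the spline on the knots $\tau_l$ whose coefficients repeat the $L+k-1$ coefficients of $\varphi$ periodically. Keep $L$ fixed. Since $V_n\to0$, in all but $o(M)$ periods the ratios of the spacings tend to one uniformly. In each such period, (5.9) and dominated convergence show that all but $2k$ of the integrals $\int f_GN_j$ are $o(1/M)$. Hence $\limsup D_n\le C/L$, and $L$ can be arbitrarily large.

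(b) Adding a small positive constant, we may assume that $G$ vanishes at no knot. Let $\sigma_l$ be its sign at $\tau_l$. Let $d_l$ be the integral of $f_G$ against the hat function at $\tau_l$, and put $d=\sum_l|d_l|$.

Split the integrals in $\sum_l\sigma_ld_l$ over the knot intervals. An interval on which $G$ keeps its sign contributes a nonnegative amount, and there we put $y_l=0$. If $G$ changes sign at the fraction $x$ of the $l$th interval, the contribution is $h_lx(1-x)$, and we put $y_l=\min(x,1-x)$. Thus $\sum_lh_ly_l\le2d$.

On the $l$th interval, $f_G$ equals a constant $f_l\in\{\alpha,\alpha-1\}$ outside a set of length $h_ly_l$. Therefore

$$\tfrac12\sum_l|h_lf_l+h_{l+1}f_{l+1}|\le d+2\sum_lh_ly_l\le5d.$$

Write $a=|2\alpha-1|$. Checking the cases $f_l=f_{l+1}$ and $f_l\ne f_{l+1}$ gives

$$2|h_lf_l+h_{l+1}f_{l+1}|\ge(1-a)\,\big|\,|h_{l+1}-h_l|-a(h_l+h_{l+1})\big|.$$

Summing over $l$ yields $20d\ge(1-a)|V_n-2a|-C/M$.

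(c) Let $\delta\le1/2$. Each axis has $J$ long knot intervals, of length at least $(1-\delta)/J$. Call a product of long intervals a *core*. Any $k$ consecutive knot intervals include exactly one long interval. So the support of each $B_j$ contains exactly one core, to which we say that $B_j$ belongs. The B-splines belonging to a core $Q$ are supported in a box whose volume exceeds that of $Q$ by at most $C\delta J^{-q}$.

Given $G$, let $P$ be the sum of the terms of $G$ that belong to $Q$, multiplied by a positive constant so that its largest coefficient has modulus one. If all these terms vanish, let $P$ be the sum of the B-splines belonging to $Q$. In both cases $|P|\le1$, and $f_GP\ge\min(\alpha,1-\alpha)|P|$ on $Q$. By (5.2), whose constant here does not depend on $\delta$,

$$\sum_{j\text{ belonging to }Q}\Big|\int f_GB_j\Big|\ge\int f_GP\ge(c-C\delta)J^{-q}.$$

Sum over the $J^q$ cores and take $\delta_0$ small. ∎

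*Proof of Theorem* 4.1. Write a contaminated solution as $(\beta_0+b,\ g_n+\sum_ja_jB_j)$. Put $\theta=(b,a)$ and $v_i=z_i^T\theta$. Let $u_i'$ be the contaminated value of $u_i$, and let $\psi_i$ satisfy (5.1). By the subgradient inequality and the Lipschitz property of $\rho$,

$$-\psi_iv_i\ge\rho(u_i'-v_i)-\rho(u_i')\ge\rho(u_i-v_i)-\rho(u_i)-2\min(|v_i|,|u_i'-u_i|).$$

We have $|v_i|\le C_2\|\theta\|_Q$ for $i\in Q$. Put $\eta=c_x/(4C_2)$. Choose $R$ so that, with high probability, no cell contains more than $\eta m$ original errors with $|e_i|>R$.

Let $s_Q$ be the number of replacements in $Q$, and call $Q$ *bad* if $s_Q>\eta m$. In a bad cell, bound the minimum above by $|v_i|$ if $|e_i|>R$, and by $\Lambda+R$ otherwise. In the other cells, bound it by $|v_i|$. Then (5.5) gives

$$-\sum_{i\in Q}\psi_iv_i\ge c_xm(\|\theta\|_Q/2-x)-2(\Lambda+R)s_Q\,I(Q\text{ is bad}),\tag{5.11}$$

where the last term is absent if $Q$ is not bad.

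For $L\ge1$ and $\gamma>0$, define

$$\omega(Q)=\exp\{-\gamma(L-dist(Q,\text{ bad cells}))_+\},$$

with $\omega=1$ if there is no bad cell. Let $\theta^\omega$ be obtained from $\theta$ by multiplying each $a_j$ by $\omega(Q_j)$ and leaving $b$ unchanged. For $i\in Q$,

$$|z_i^T\theta^\omega-\omega(Q)v_i|\le C(1-\omega(Q))|b|+(e^{\gamma k}-1)\omega(Q)\|\theta\|_Q.$$

By (5.1), $\sum_i\psi_iz_i^T\theta^\omega=0$. Multiply (5.11) by $\omega(Q)$ and sum over $Q$. If $\gamma$ is a sufficiently small constant, the terms with the factor $e^{\gamma k}-1$ are absorbed. Using $\|\theta\|_Q\ge|b|$, we obtain

$$m|b|\sum_Q\Big\{\frac{c_x}4\omega(Q)-C(1-\omega(Q))\Big\}\le c_xnx+2(\Lambda+R)se^{-\gamma L}.\tag{5.12}$$

There are at most $s/(\eta m)$ bad cells. The fraction of cells with $\omega<1$ is thus at most $(3L)^qs/(\eta n)$. Take $L=c_1(n/s)^{1/q}$, which is at least one when $s\le cn$. If $c_1$ is small, the left side of (5.12) is at least $c_xn|b|/8$. Hence

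$$|b|\le8x+C(\Lambda+R)\exp\{-\gamma c_1(n/s)^{1/q}\}.$$

If $s\le\eta m$, there is no bad cell and the last term is absent, whatever the value of $\Lambda$. Replacing $x$ by $x/8$ completes the proof. ∎

*Proof of Theorem* 4.2. For $2\le L\le M$, let $G_L(t)=\prod_{l=1}^q\varphi_L(t_l)$ and $\sigma_L=sgn(G_L)$. Suppose that $F$ has the form required in Condition 5, with measure $\Gamma$. As in the Koksma–Hlawka inequality, Fubini's theorem gives, for $B_j=N_{j_1}\otimes\dots\otimes N_{j_q}$,

$$\int\sigma_LB_jF=\int\prod_{l=1}^q\Big\{\int_{y_l}^1sgn(\varphi_L)N_{j_l}\Big\}\,\Gamma(dy).$$

Since $V_n\le C/L$, (5.10) shows that $\sum_j|\int\sigma_LB_jF|\le CL^{-q}$. Applying this to $w$ and $w\zeta$ gives $\|E\sigma_L(T_1)z_1\|_1\le CL^{-q}$.

By (5.6) and the bounded differences inequality,

$$\Big\|\sum_i\sigma_L(T_i)z_i\Big\|_1\le C(nL^{-q}+\sqrt{nK})\tag{5.13}$$

except with probability $e^{-K}$. As $K\ge M$, this holds for all $L$ simultaneously with high probability.

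Put $a_L=(L^{-q(k-1)}|\lambda|^L)^q$. Call $i$ *exceptional* if $|G_L(T_i)|\le a_L$ or $|e_i|>e^L$. By Lemma 5.3 and the moment condition, this has probability at most $CL^{-q}$. Since $nL^{-q}\ge m$, Chernoff's bound shows that with high probability there are at most $CnL^{-q}$ exceptional indices, for every $L$.

Given $b$, consider the fit $(\beta_0+b,\,-HG_L)$, where

$$H=(\kappa+\sup|g_0|+e^L+|b|\sup|X|)/a_L.$$

Its score at every nonexceptional index is $\sigma_L(T_i)/2$. By (5.13) and Lemma 5.2, it becomes the unique solution after at most $C_3(nL^{-q}+\sqrt{nK})$ replacements, where we may take $C_3\ge1$. The new errors have absolute value at most $2H$. This is at most $(1+|b|)e^{CL}$ if $k\ge3$, and at most $(1+|b|)e^{CL\log L}$ if $k=2$.

Finally, take $L=\lceil(2C_3n/s)^{1/q}\rceil$. For $s$ in the stated range, with a large enough constant $C$, we have $2\le L\le M$, and the number of replacements is at most $s$. This gives (4.2) and its version for $k=2$. ∎
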